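# HOW MANY AVERAGES DETERMINE THE COMMON FIXED POINTS OF UNIFORMLY LIPSCHITZIAN PSEUDOCONTRACTIONS?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ceng's convergence theorem for a composite viscosity algorithm requires a sequence of pseudocontractions to converge, with summable increments, to a mapping whose fixed points are exactly their common fixed points. For nonexpansive families this can be arranged by averaging. We determine how far averaging can go for countable uniformly Lipschitzian families of pseudocontractions in Hilbert spaces. If the common fixed-point set is nonempty and has finite codimension $c\ge2$, then $\max\{2,c-1\}$ random averages determine it almost surely, and for some families no smaller number of averages does. For two mappings on $\mathbb R^d$, $d\geq2$, we characterize the averaging weights for which the algorithm converges to the required solution for all data. Their increments are never square summable. If the viscosity coefficients are $O(1/n)$, then every family with a feasible problem admits a successful sequence of averages whose increments are $p$-summable for all $p>2$.

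**Keywords.** Pseudocontractive mapping; Convex combination; Common fixed point; Split variational inclusion; Viscosity method.

**2020 Mathematics Subject Classification.** 47H05, 47H09, 47J25.

## 1. INTRODUCTION-PRELIMINARIES

Throughout, $H$, $H_1$ and $H_2$ are real Hilbert spaces, and $C\subset H$ is nonempty, closed and convex. Given a bounded linear operator $A:H_1\to H_2$ and maximal monotone operators $B_1$ on $H_1$ and $B_2$ on $H_2$, the split variational inclusion problem asks for a point of
$$\mathrm{Sol}(B_1,B_2)=\{x\in H_1: 0\in B_1x,\ 0\in B_2(Ax)\}.$$
In 2012, Byrne *et al.* [6] treated this problem by iterating
$$G=J_\lambda^{B_1}\big(I+\gamma A^*(J_\lambda^{B_2}-I)A\big),\qquad J_\lambda^{B}=(I+\lambda B)^{-1}.$$
In 2014, Kazmi and Rizvi [10] added a fixed-point constraint given by a nonexpansive mapping.

A mapping $T:C\to C$ is a *pseudocontraction* if $I-T$ is monotone. Its fixed-point set is denoted by $\mathrm{Fix}(T)$. In 2019, Ceng [7] considered a sequence of $\ell$-Lipschitzian pseudocontractions $S_n$ on $H_1$ and the algorithm
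$$\begin{cases}u_n=\gamma_nx_n+(1-\gamma_n)S_nu_n,\\ x_{n+1}=\alpha_n\delta f(x_n)+\beta_nx_n+[(1-\beta_n)I-\alpha_n\mu F]Gu_n.\end{cases}\tag{1.1}$$
We keep the following assumptions of [7] whenever (1.1) is discussed.

**(C1)** $\lambda,\gamma>0$ and $\gamma\|A\|^2<1$. The mapping $f:H_1\to H_1$ is nonexpansive, and $F:H_1\to H_1$ is $\kappa$-Lipschitzian and $\eta$-strongly monotone. Moreover, $0<\mu<2\eta/\kappa^2$ and $0<\delta<\tau:=1-\sqrt{1-\mu(2\eta-\mu\kappa^2)}$.

**(C2)** $\alpha_n>0$, $\alpha_n\to0$, $\sum_n\alpha_n=\infty$ and $\alpha_n+\beta_n\le1$. The numbers $\beta_n$ and $\gamma_n$ stay in a compact subinterval of $(0,1)$.

Ceng proved strong convergence to a point of $\bigcap_n\mathrm{Fix}(S_n)\cap\mathrm{Sol}(B_1,B_2)$, provided that this set is nonempty, $\gamma_{n+1}-\gamma_n\to0$, and
$$\sum_n\sup_{x\in D}\|S_{n+1}x-S_nx\|<\infty\ \text{ for all bounded }D,\qquad \mathrm{Fix}\big(\lim_nS_n\big)=\bigcap_n\mathrm{Fix}(S_n).\tag{1.2}$$

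A given family $\{T_i\}$ need not satisfy (1.2), and the usual remedy is averaging. In 1973, Bruck [5] showed that, for nonexpansive mappings with a common fixed point, a convex combination with positive weights fixes exactly the common fixed points. In 2007, Aoyama *et al.* [2] used this to turn any countable such family into a sequence satisfying (1.2). For strict pseudocontractions, see [1, 3].

For general pseudocontractions, it is well known that Bruck's conclusion fails, because two opposite skew operators can cancel. That particular cancellation disappears when the weights are perturbed. It therefore leaves open whether a well-chosen average always works and, if not, how many averages are needed.

To make this precise, let $\{T_i\}$ be a finite or countably infinite family of $\ell$-Lipschitzian pseudocontractions $C\to C$ such that
$$\Phi:=\bigcap_i\mathrm{Fix}(T_i)\neq\emptyset .$$
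We call this an *$\ell$-family*. The *codimension* of $\Phi$ is $c=\dim(\Phi-\Phi)^\perp$. Let $\Delta$ be the set of probability vectors $w=(w_i)$, with the metric $\sum_i|w_i-w_i'|$, and let $\Delta^\circ$ consist of those with all entries positive. For $w\in\Delta$, put
$$T_w=\sum_iw_iT_i,\qquad R_i=I-T_i,\qquad R_w=I-T_w.$$
The series converges because $\|R_ix\|\le(1+\ell)\,\mathrm{dist}(x,\Phi)$. The *average* $T_w$ is again an $\ell$-Lipschitzian pseudocontraction of $C$.

A Borel probability measure on $\Delta^\circ$ is called *diffuse* if it vanishes on $\{w:\sum_iw_ia_i=0\}$ for every nonzero bounded real sequence $(a_i)$. An example is obtained by drawing the $w_i$ independently and uniformly from $(0,2^{-i})$ and normalizing.

In this paper, we show that for finite $c$ the exact worst-case number of averages needed to determine $\Phi$ is
$$m(c)=\begin{cases}1,&c\le1,\\ 2,&c=2,\\ c-1,&c\ge3.\end{cases}$$
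In particular, already for two mappings of the plane, no sequence of averages need exist that satisfies (1.2) and has common fixed-point set $\Phi$. We then determine how much the averages must vary for (1.1) to find a common fixed point.

When (1.1) is run with averages $S_n$ of an $\ell$-family on $H_1$, we always assume that
$$\Omega:=\Phi\cap\mathrm{Sol}(B_1,B_2)\ne\emptyset.$$
Since $\mu\eta\ge\tau>\delta$, the operator $\mu F-\delta f$ is strongly monotone. We denote by $z$ the unique point of the closed convex set $\Omega$ such that
$$\langle(\delta f-\mu F)z,p-z\rangle\le0,\quad\forall p\in\Omega.\tag{1.3}$$

Three lemmas will be used.

**Lemma 1.1** ([6, 8, 12]). *Assume (C1), (C2) and $\mathrm{Sol}(B_1,B_2)\neq\emptyset$. Then $G$ is nonexpansive and $\mathrm{Fix}(G)=\mathrm{Sol}(B_1,B_2)$. The first equation of (1.1) has a unique solution whenever $S_n$ is a continuous pseudocontraction on $H_1$. For $s\in(0,1]$, the mapping $I-s\mu F$ is $(1-s\tau)$-Lipschitzian.*

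The next lemma rests on Minty's classical argument [11]. Part (i) is well known.

**Lemma 1.2.** (i) *If $T:C\to C$ is a continuous pseudocontraction, $x_k\rightharpoonup x$ and $x_k-Tx_k\to0$, then $Tx=x$.*

(ii) *For an $\ell$-family and $w\in\Delta^\circ$, the set $Z(w):=\mathrm{Fix}(T_w)$ is convex, every $R_i$ is affine on it, and*
$$\langle R_ix-R_iy,x-y\rangle=0,\quad\forall x,y\in Z(w).\tag{1.4}$$

*Proof.* (i) Monotonicity gives $\langle q-Tq,q-x\rangle\ge0$ for all $q\in C$. Take $q=x+s(Tx-x)$, divide by $s$, and let $s\downarrow0$.

(ii) The numbers in (1.4) are nonnegative and their $w$-weighted sum is zero, so they vanish. Let $x,y\in Z(w)$ and $t\in[0,1]$, and put $\bar x=tx+(1-t)y$ and $v_i=tR_ix+(1-t)R_iy$. By (1.4), for $q\in C$,
$$\langle v_i-R_iq,\bar x-q\rangle=t\langle R_ix-R_iq,x-q\rangle+(1-t)\langle R_iy-R_iq,y-q\rangle\ge0.$$
Letting $q$ tend to $\bar x$ along segments, we find that $\nu_i:=v_i-R_i\bar x$ satisfies
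$$\langle\nu_i,q-\bar x\rangle\le0,\quad\forall q\in C.$$
Now $\sum_iw_i\nu_i=T_w\bar x-\bar x$, so the choice $q=T_w\bar x$ gives $\bar x\in Z(w)$. Hence $\sum_iw_i\nu_i=0$, and the last displayed inequalities are all equalities. Thus $\nu_i\perp C-C$. But $\nu_i\in\mathrm{span}(C-C)$, because $T_i$ maps $C$ into $C$. Therefore $\nu_i=0$. □

For a finite interval $\Lambda$ of positive integers, write $\alpha(\Lambda)=\sum_{n\in\Lambda}\alpha_n$. Divide the positive integers into consecutive intervals $\Pi_1,\Pi_2,\dots$ with $1\le\alpha(\Pi_k)<2$. The letter $K$ denotes constants that do not depend on $n$ or $\Lambda$.

**Lemma 1.3.** *Let the $S_n$ in (1.1) be arbitrary averages of an $\ell$-family on $H_1$, and put*
$$e_n=\|x_n-u_n\|+\|x_n-Gu_n\|+\alpha_n.$$
*Then $\{x_n\}$ is bounded, and*
$$\|x_{n+1}-x_n\|+\|x_n-Gx_n\|+\|x_n-S_nx_n\|\le Ke_n,\tag{1.5}$$
$$\mathrm{dist}(x_{n+1},\Omega)\le\mathrm{dist}(x_n,\Omega)+K\alpha_n,\tag{1.6}$$
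$$\sum_{n\in\Lambda}e_n^2\le K\|x_{\min\Lambda}-z\|^2+K\sum_{n\in\Lambda}\alpha_n(\|x_n-z\|+\alpha_n).\tag{1.7}$$
*Suppose, in addition, that $U_1,U_2,\dots$ is a finite or infinite list of averages with $\bigcap_j\mathrm{Fix}(U_j)=\Phi$ and*
$$\lim_{k\to\infty}\sum_{n\in\Pi_k}\alpha_n\|x_n-U_jx_n\|^2=0\quad\text{for every }j.\tag{1.8}$$
*Then $x_n\to z$ and $u_n\to z$.*

*Proof.* Put $y_n=Gu_n$. The first equation of (1.1) reads
$$x_n-u_n=\tfrac{1-\gamma_n}{\gamma_n}(I-S_n)u_n.\tag{1.9}$$
By monotonicity, for $p\in\Omega$,
$$\|y_n-p\|^2\le\|u_n-p\|^2\le\|x_n-p\|^2-\|x_n-u_n\|^2.$$
As in [7], Lemma 1.1 now gives
$$\|x_{n+1}-p\|\le(1-\alpha_n(\tau-\delta))\|x_n-p\|+\alpha_n\|\delta f(p)-\mu Fp\|,$$
so all the sequences are bounded. Write $x_{n+1}=\bar x_n+\alpha_nh_n$, where
$$\bar x_n=\beta_nx_n+(1-\beta_n)y_n,\qquad h_n=\delta f(x_n)-\mu Fy_n.$$
This formula, (1.9) and the Lipschitz bounds give (1.5). Furthermore,
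$$\|\bar x_n-p\|^2\le\|x_n-p\|^2-\beta_n(1-\beta_n)\big(\|x_n-u_n\|^2+\|x_n-y_n\|^2\big),$$
which gives (1.6).

Put $g=(\delta f-\mu F)z$, $a_n=\|x_n-z\|^2$ and $\sigma=2(\mu\eta-\delta)>0$. Strong monotonicity yields
$$2\langle h_n,\bar x_n-z\rangle\le2\langle g,x_n-z\rangle-\sigma a_n+K\|x_n-y_n\|.$$
Expand $\|\bar x_n+\alpha_nh_n-z\|^2$ and apply Young's inequality to $K\alpha_n\|x_n-y_n\|$. For some $\sigma'>0$, we obtain
$$a_{n+1}\le(1-\sigma\alpha_n)a_n-\sigma'e_n^2+2\alpha_n\langle g,x_n-z\rangle+K\alpha_n^2.\tag{1.10}$$
Summation gives (1.7).

Now assume (1.8). By (1.5), (1.7) and $\alpha_n\to0$, it also holds for $U_0:=G$. For each $\varepsilon>0$, there is an integer $N$ such that
$$\langle g,x_n-z\rangle\le\varepsilon+N\sum_{0\le j\le N}\|x_n-U_jx_n\|^2,\quad\forall n.$$
Otherwise there would be a bounded sequence of points $x$ with $\langle g,x-z\rangle>\varepsilon$ along which every residual $x-U_jx$ tends to zero. By Lemma 1.2(i), its weak cluster points would lie in $\Omega$, contradicting (1.3). It follows that
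$$b_k:=\sum_{n\in\Pi_k}\big(2\alpha_n\max\{\langle g,x_n-z\rangle,0\}+K\alpha_n^2\big)\to0.$$
For large $k$, (1.10) gives $a_{\min\Pi_{k+1}}\le e^{-\sigma}a_{\min\Pi_k}+b_k$, and $a_n\le a_{\min\Pi_k}+b_k$ for $n\in\Pi_k$. Hence $a_n\to0$. Finally, $\|u_n-z\|\le\|x_n-z\|$. □

## 2. MAIN RESULTS

We begin with the number of averages.

**Theorem 2.1.** (i) *Let $\{T_i\}$ be an $\ell$-family on $C$ whose common fixed-point set $\Phi$ has finite codimension $c$. If $w^1,\dots,w^{m(c)}$ are drawn independently from a diffuse probability measure on $\Delta^\circ$, then almost surely*
$$\bigcap_{j=1}^{m(c)}\mathrm{Fix}(T_{w^j})=\Phi.$$

(ii) *For every $\ell>1$ and every integer $c\ge2$, there is an $\ell$-family on $\mathbb R^c$ with $\Phi=\{0\}$ such that any $m(c)-1$ of its averages have a nonzero common fixed point.*

*Proof.* Part (ii) is proved in Examples 2.1 and 2.2 below. For (i), translate so that $0\in\Phi$. Put $X=\Phi^\perp$, so that $\dim X=c$, and let $\pi$ be the orthogonal projection onto $X$. Applying (1.4) to the pairs $(x,0)$, $(y,0)$ and $(x,y)$, we obtain
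$$\langle R_ix,y\rangle=-\langle R_iy,x\rangle,\quad\forall x,y\in Z(w),\ w\in\Delta^\circ.\tag{2.1}$$
Taking $y\in\Phi$ shows that $R_i(Z(w))\subset X$.

*Step 1. Reduction to $X$.* Let $w,w'\in\Delta^\circ$, $x\in Z(w)$ and $x'\in Z(w')$, and suppose that $\pi x=\pi x'$. We claim that $R_ix=R_ix'$.

The vector $x-x'$ lies in the closure of $\mathrm{span}\,\Phi=\bigcup_{s>0}s(\Phi-\Phi)$. Given $\varepsilon>0$, choose $s>0$ and $p,p'\in\Phi$ with $\|x-x'-s(p'-p)\|\le\varepsilon$. The points
$$y=\frac{x+sp}{1+s}\in Z(w),\qquad y'=\frac{x'+sp'}{1+s}\in Z(w')$$
are at distance at most $\varepsilon/(1+s)$. By Lemma 1.2(ii),
$$\|R_ix-R_ix'\|=(1+s)\|R_iy-R_iy'\|\le(1+\ell)\varepsilon,$$
which proves the claim.

Put $Q(w)=\pi Z(w)$ and $Q=\bigcup_{w\in\Delta^\circ}Q(w)$. By the claim, we may define $\rho_i:Q\to X$ by $\rho_i(\pi x)=R_ix$ for $x\in\bigcup_{w\in\Delta^\circ}Z(w)$. Put $\rho_w=\sum_iw_i\rho_i$. The following properties are inherited from the $R_i$.

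(a) Each $\rho_i$ is monotone on $Q$, and $Q(w)=\{\xi\in Q:\rho_w\xi=0\}$.

(b) The set $Q(w)$ is convex and contains $0$. On it, each $\rho_i$ and each $\rho_{w'}$ is the restriction of a linear map and satisfies the skew-symmetry relation (2.1).

(c) For each fixed $\xi\in X\setminus\{0\}$, almost surely $\xi\notin Q(w)$.

For (c), we may assume that $\xi\in Q$. Since $\pi\Phi=\{0\}$, not all $\rho_i\xi$ vanish. Some coordinate of the equation $\sum_iw_i\rho_i\xi=0$ therefore defines a null set.

The claim with $x'=0$ also shows that $x\in Z(w)$ and $\pi x=0$ imply $x\in\Phi$. Define
$$d(w^1,\dots,w^k)=\dim\bigcap_{j=1}^kQ(w^j).$$
It suffices to prove that this number is almost surely zero for $k=m(c)$.

These functions are Borel, so Fubini's theorem is available. Indeed, by weak compactness and Lemma 1.2(i), the set $\{(w,\pi x):x\in Z(w),\ \|x\|\le r\}$ is closed in $\Delta^\circ\times X$ for each $r$. Thus the graph of $Q(\cdot)$ is an $F_\sigma$ set. The condition $d\ge j$ asks for $j$ linearly independent vectors in all the sets $Q(w^i)$. It defines the projection of an $F_\sigma$ set along the $\sigma$-compact space $X^j$, which is again $F_\sigma$.

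*Step 2. Each average removes a dimension.* The case $c=0$ is now trivial, so let $c\ge1$. If $d(w)=c$, then $Q(w)$ meets a fixed countable dense subset of $X\setminus\{0\}$. By (c),
$$d(w)\le c-1\quad\text{almost surely}.\tag{2.2}$$
Next, fix $w^1,\dots,w^k$, and suppose that $Y=\bigcap_{j\le k}Q(w^j)$ contains some $\xi\ne0$. Almost surely $\rho_{w^{k+1}}\xi\ne0$. By (b), the zeros of $\rho_{w^{k+1}}$ in $Y$ then lie in a proper subspace of $\mathrm{span}\,Y$. Hence
$$d(w^1,\dots,w^{k+1})\le\max\{d(w^1,\dots,w^k)-1,\,0\}\quad\text{almost surely}.\tag{2.3}$$
This settles $c=1$ and $c=2$. From now on, let $c\ge3$.

*Step 3. Two sets of dimension $c-1$ cannot cross.* Suppose that
$$d(w)=d(w')=c-1,\qquad d(w,w')=c-2.\tag{2.4}$$
Let $V$, $V'$ and $E$ be the linear spans of $Q(w)$, $Q(w')$ and $Y=Q(w)\cap Q(w')$, respectively. We claim that $Y=Q(w)\cap E$ and that $E$ is a supporting hyperplane of $Q(w)$ in $V$.

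The mapping $\rho_{w'}$ is linear on $Q(w)$ and vanishes on $Y$. It therefore vanishes on $Q(w)\cap E$, which gives the first assertion.

If $V=V'$, then $Q(w)$ and $Q(w')$ have disjoint interiors in $V$. A hyperplane of $V$ separating them contains $Y$, so it equals $E$.

If $V\ne V'$, then $V\cap V'=E$. Choose $\zeta\in Q(w')\setminus E$ and put $b=\rho_w\zeta$. By (a), $b\ne0$. By (b), applied on $Q(w')$,
$$\langle b,\zeta\rangle=0,\qquad\langle b,\xi\rangle=-\langle\rho_w\xi,\zeta\rangle=0,\quad\forall\xi\in Y.$$
Thus $V'$ is the hyperplane of $X$ orthogonal to $b$, and the kernel of $\langle b,\cdot\rangle$ on $V$ is $E$. For $\xi\in Q(w)$, monotonicity gives
$$0\le\langle\rho_w\zeta-\rho_w\xi,\zeta-\xi\rangle=-\langle b,\xi\rangle.$$
So $E$ supports $Q(w)$ in this case as well.

*Step 4. The first two averages remove three dimensions.* Fix $w$ with $d(w)=c-1$. Consider the linear hyperplanes $E$ of $V$ that support $Q(w)$ and are spanned by $Q(w)\cap E$. They determine distinct facets of $\overline{Q(w)}$. The relative interiors of these facets are disjoint nonempty open subsets of the relative boundary, so there are at most countably many such $E$.

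Since $c-2\geq1$, we can choose a nonzero point $\xi_E\in Q(w)\cap E$ for each of them. If (2.4) holds, Step 3 shows that $Q(w')$ contains one of the points $\xi_E$. By (c) and Fubini's theorem, (2.4) has probability zero.

By (2.2), and by (2.3) applied in both orders, the event $d(w,w')\ge c-2$ implies (2.4) up to a null set. Hence $d(w^1,w^2)\le c-3$ almost surely. A further $c-3$ applications of (2.3) give $d(w^1,\dots,w^{c-1})=0$ almost surely. □

**Example 2.1** ($c\ge3$). Let $b_0,\dots,b_{c-1}$ be an orthonormal basis of $\mathbb R^c$, and put
$$T_ix=x-(\ell-1)\big(\langle x,b_i\rangle b_0-\langle x,b_0\rangle b_i\big),\qquad1\le i\le c-1.$$
Each $I-T_i$ is skew and has norm $\ell-1$. So this is an $\ell$-family, and $\Phi=\{0\}$. A vector $x\perp b_0$ is fixed by $T_w$ exactly when $\sum_iw_i\langle x,b_i\rangle=0$. Any $c-2$ such equations in $c-1$ unknowns have a nonzero solution. With an infinite orthonormal basis, the same formula shows that no finite number of averages need suffice when $c=\infty$.

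**Example 2.2** ($c=2$). Write $s^\pm=\max\{\pm s,0\}$. For $x=(\xi,\zeta)\ne0$ and $t\in[0,1]$, put
$$x^\perp=(-\zeta,\xi),\qquad h(x)=\frac{\xi^-+\zeta^+}{|\xi|+|\zeta|},\qquad M_tx=-(\xi^-,\zeta^-)+(h(x)-t)x^\perp,$$
and let $M_t0=0$. The mapping $M_t$ is continuous. In the first, second, third and fourth open quadrants,
$$\nabla h(x)=\frac{\chi\,x^\perp}{(|\xi|+|\zeta|)^2},\qquad\text{with }\chi=1,\ 0,\ -1,\ 0,\text{ respectively}.$$
There the derivative $M_t'(x)$ has norm at most $3$, and for $v=(v_1,v_2)$,
$$\langle M_t'(x)v,v\rangle=\mathbf 1_{\{\xi<0\}}v_1^2+\mathbf 1_{\{\zeta<0\}}v_2^2+\chi\frac{\langle x^\perp,v\rangle^2}{(|\xi|+|\zeta|)^2}\ge0.$$
In the third quadrant, this follows from $\|x^\perp\|\le|\xi|+|\zeta|$. By integration along segments and continuity, $M_t$ is monotone and $3$-Lipschitzian on $\mathbb R^2$.

Since $\langle M_tx,x\rangle=(\xi^-)^2+(\zeta^-)^2$, every zero of $M_t$ lies in the closed first quadrant. There, a point $x\neq0$ is a zero exactly when $h(x)=t$. Thus the zero set of $M_t$ is the ray generated by $q_t=(1-t,t)$.

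Put $\varepsilon=(\ell-1)/3$, $T_1=I-\varepsilon M_0$ and $T_2=I-\varepsilon M_1$. This is an $\ell$-family with $\Phi=\{0\}$. Every average
$$(1-t)T_1+tT_2=I-\varepsilon M_t$$
fixes the whole ray $\mathbb R_+q_t$. This completes the proof of Theorem 2.1(ii).

We record two further properties of this example. With $p_t=q_t/\|q_t\|$,
$$\langle M_tx,p_t\rangle\le0,\qquad|\langle x,p_t^\perp\rangle|\le2\|M_tx\|,\quad\forall x\in\mathbb R^2.\tag{2.5}$$
The first follows from $\langle M_tx,x-sp_t\rangle\ge0$ as $s\to\infty$. For the second, note that $\langle x,q_t^\perp\rangle=(1-t)\zeta-t\xi$.

- In the first quadrant, this equals $(h(x)-t)(\xi+\zeta)$, whose modulus is at most $\sqrt2\|M_tx\|$.
- In the second quadrant, the first coordinate of $M_tx$ has modulus $|\xi|+(1-t)\zeta\ge|\langle x,q_t^\perp\rangle|$.
- In the third quadrant, $\|M_tx\|\ge\|x\|\ge|\langle x,q_t^\perp\rangle|$.
- In the fourth quadrant, the second coordinate of $M_tx$ has modulus $|\zeta|+t\xi\ge|\langle x,q_t^\perp\rangle|$.

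Since $\|q_t\|\ge1/\sqrt2$, (2.5) follows.

We now turn to the algorithm. The negative results use only the *basic data with anchor $v$*:
$$H_2=H_1,\quad A=F=I,\quad B_1=B_2=0,\quad\mu=1,\quad\delta=\tfrac12,\quad f\equiv2v.$$
For these data, $G=I$, $z$ is the point of $\Phi$ nearest to $v$, and
$$x_{n+1}=\alpha_nv+\beta_nx_n+(1-\beta_n-\alpha_n)u_n.\tag{2.6}$$

**Theorem 2.2.** *Fix an integer $d\ge2$, a number $\ell>1$, sequences satisfying (C2), and weights $t_n\in[0,1]$. The following are equivalent.*

(i) *For every $\ell$-family $\{T_1,T_2\}$ on $H_1=\mathbb R^d$, all data satisfying (C1) and $\Omega\neq\emptyset$, and every $x_1$, algorithm (1.1) with $S_n=(1-t_n)T_1+t_nT_2$ converges to $z$.*

(ii) *Whenever $\Lambda_k$ are finite intervals with $\min\Lambda_k\to\infty$ and $\inf_k\alpha(\Lambda_k)>0$,*
$$\lim_{k\to\infty}\sum_{n\in\Lambda_k}(t_{n+1}-t_n)^2=\infty.$$

*If (ii) fails, then for Example 2.2 and the basic data with anchor $(1,1)$, no sequence generated by (1.1) converges to the common fixed point.*

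*Proof.* Put $\omega_n=|t_{n+1}-t_n|$. First assume (ii). By (1.5), both $(I-S_n)x_n$ and $(I-S_{n+1})x_n$ have norm at most $K(e_n+e_{n+1})$. Subtracting them gives
$$\omega_n\|R_2x_n-R_1x_n\|\le K(e_n+e_{n+1}).$$
Each $R_ix_n$ is within $\|R_2x_n-R_1x_n\|$ of $(I-S_n)x_n$. Therefore the function
$$\varphi(x)=\|R_1x\|+\|R_2x\|+\|x-Gx\|$$
satisfies $\omega_n\varphi(x_n)\le K(e_n+e_{n+1})$.

Fix $\theta\in(0,1)$. For large $n$, let $\Lambda_n$ be the shortest interval ending at $n$ with $\alpha(\Lambda_n)\ge\theta$. Then $\min\Lambda_n\to\infty$, and eventually $\alpha(\Lambda_n)\le2\theta$. By (1.7),
$$\Big(\min_{k\in\Lambda_n}\varphi(x_k)^2\Big)\sum_{k\in\Lambda_n}\omega_k^2\le K,$$
so the minimum tends to zero. The function $\varphi$ is continuous and vanishes exactly on $\Omega$, and $\{x_k\}$ is bounded in $\mathbb R^d$. Hence $\min_{k\in\Lambda_n}\mathrm{dist}(x_k,\Omega)\to0$.

Now (1.6) gives $\limsup_n\mathrm{dist}(x_n,\Omega)\le2K\theta$, with $K$ independent of $\theta$. Thus $\mathrm{dist}(x_n,\Omega)\to0$. In particular, (1.8) holds for $T_1$ and $T_2$, and Lemma 1.3 gives (i).

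Next, suppose that (ii) fails. After passing to a subsequence and shortening the intervals, we have constants $\theta,W>0$ with
$$\min\Lambda_k\to\infty,\qquad\theta\le\alpha(\Lambda_k)\le2,\qquad\sum_{n\in\Lambda_k}\omega_n^2\le W.$$
Take Example 2.2 and the basic data with anchor $v=(1,1)$. Then $\Omega=\{0\}$. Assume, for a contradiction, that $x_n\to0$. By (1.7),
$$\sum_{n\in\Lambda_k}e_{n+1}^2\to0.\tag{2.7}$$

Put $s_n=\langle x_n,p_{t_n}\rangle$. By (1.9) and (2.5), $\langle u_n,p_{t_n}\rangle\ge s_n$. Also $\langle v,p_{t_n}\rangle\ge1$. So (2.6) yields
$$\langle x_{n+1},p_{t_n}\rangle\ge s_n+\alpha_n(1-\|x_n\|).$$
The polar angle of $p_t$ has derivative $1/\|q_t\|^2\le2$. Hence
$$p_{t_n}=(\cos\vartheta_n)p_{t_{n+1}}+(\sin\vartheta_n)p_{t_{n+1}}^\perp\quad\text{with }|\vartheta_n|\le2\omega_n.$$
By (2.5) and (1.5), $|\langle x_{n+1},p_{t_{n+1}}^\perp\rangle|\le Ke_{n+1}$. Consequently,
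$$s_{n+1}-s_n\ge\alpha_n(1-\|x_n\|)-2\omega_n^2\|x_{n+1}\|-K\omega_ne_{n+1}.$$
Sum over $\Lambda_k$. The left side telescopes and tends to zero. By (2.7) and the Cauchy–Schwarz inequality, the right side has lower limit at least $\theta$. This contradiction proves the last assertion.

For $d>2$, extend $T_1$ and $T_2$ by the identity on the orthogonal complement of the plane, and start in the plane. The iterates and the point $z=0$ are unchanged, so (i) fails. □

The next theorem shows that small but persistent oscillations are sufficient for arbitrary families in any Hilbert space.

**Theorem 2.3.** *Assume (C1), (C2) and $\Omega\ne\emptyset$. Let $U_1,U_2,\dots$ be a finite or infinite list of averages of an $\ell$-family on $H_1$, with $\bigcap_j\mathrm{Fix}(U_j)=\Phi$. Let $j(n)$ be a sequence of indices in which each index recurs with bounded gaps, the bound depending on the index. Let $\varepsilon_n\in(0,1]$ satisfy $\alpha_n/\varepsilon_{n+s}^2\to0$ for each fixed integer $s\ge0$. Then, with*
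$$S_n=(1-\varepsilon_n)U_1+\varepsilon_nU_{j(n)},$$
*the sequences $\{x_n\}$ and $\{u_n\}$ generated by (1.1) converge strongly to $z$.*

*Proof.* Fix $j$. Choose $s$ so that every interval $[n,n+s]$ contains integers $k,k'$ with $j(k)=j$ and $j(k')=1$. Put $E_n=e_n+\dots+e_{n+s}$. By (1.5) and the uniform Lipschitz bound,
$$\|x_n-S_ix_n\|\le KE_n\qquad\text{for }n\le i\le n+s.$$
Since $S_{k'}=U_1$, we have
$$\varepsilon_k(I-U_j)=(I-S_k)-(1-\varepsilon_k)(I-S_{k'}).$$
It follows that
$$\alpha_n\|x_n-U_jx_n\|^2\le KE_n^2\max_{0\le i\le s}\frac{\alpha_n}{\varepsilon_{n+i}^2}.$$
The maximum tends to zero. By (1.7), the sums of $E_n^2$ over the intervals $\Pi_1,\Pi_2,\dots$ are bounded. Thus (1.8) holds, and Lemma 1.3 applies. □

**Corollary 2.1.** *Assume (C1), (C2) and $\Omega\ne\emptyset$ for an $\ell$-family on $H_1$, and let $\Phi$ have finite codimension $c$. If $S_n$ cycles through $m(c)$ averages drawn as in Theorem 2.1, then almost surely $x_n\to z$.*

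*For the families in Theorem 2.1(ii), every sequence $\{S_n\}$ containing fewer than $m(c)$ distinct averages fails to give convergence to a common fixed point for some data and starting point.*

*Proof.* The first assertion follows from Theorems 2.1 and 2.3 with $\varepsilon_n=1$. For the second, let $v\ne0$ be fixed by all the averages used. With the basic data with anchor $v$ and $x_1=v$, we have $u_n=x_n=v$ for every $n$. □

**Corollary 2.2.** *Assume (C2). For $p>0$, consider the condition*
$$\sum_n\sup_{x\in D}\|S_{n+1}x-S_nx\|^p<\infty\quad\text{for all bounded }D.\tag{2.8}$$

(i) *For Example 2.2 and the basic data with anchor $(1,1)$, no sequence of averages satisfying (2.8) with $p\le2$ makes (1.1) converge to the common fixed point.*

(ii) *Suppose that $\alpha_n=O(1/n)$. There are weights, depending only on the index set, with the following property. For every $\ell$-family on any Hilbert space $H_1$, the resulting averages satisfy (2.8) for all $p>2$, and (1.1) converges strongly to $z$ whenever (C1) holds and $\Omega\ne\emptyset$.*

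*Proof.* (i) Here $S_{n+1}x-S_nx=\varepsilon(t_{n+1}-t_n)x^\perp$. So (2.8) with $p\le2$ implies $\sum_n(t_{n+1}-t_n)^2<\infty$, and condition (ii) of Theorem 2.2 fails.

(ii) Apply Theorem 2.3 with $U_j=T_j$ and $\varepsilon_n=n^{-1/2}\log(n+1)$. For a finite family, take $j(n)$ cyclic. For an infinite family, let $2^{j(n)-1}$ be the largest power of $2$ dividing $n$. On each bounded set, $\|S_{n+1}x-S_nx\|\le K(\varepsilon_n+\varepsilon_{n+1})$, which gives (2.8) for $p>2$. □

**Remark 2.1.** The exceptional value $m(2)=2$ is caused by nonsmoothness. Suppose that all members of an $\ell$-family on $\mathbb R^2$ are differentiable at $0\in\Phi$, and put $L_i=R_i'(0)$. By Lemma 1.2(ii), a point $x\in Z(w)$ with $w\in\Delta^\circ$ satisfies $R_ix=L_ix$ and lies in the subspace
$$N=\{y:\langle L_iy,y\rangle=0\text{ for all }i\}.$$
If $x\notin\Phi$, then $\sum_iw_iL_ix=0$ while some $L_ix\ne0$. Either $N$ is a line, or $N=\mathbb R^2$ and every $L_i$ is a multiple of $y\mapsto y^\perp$. In both cases, $w$ satisfies one fixed nontrivial linear equation. Thus a single random average almost surely suffices for such a family.

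**Remark 2.2.** We close by comparing these results with [7, Theorem 2.1] and with other earlier work.

(1) Through averaging, Ceng's theorem covers every countable nonexpansive family with $\Omega\neq\emptyset$, by [2, 5]. Example 2.2 shows that this does not carry over to pseudocontractions, however close $\ell$ is to $1$. Theorem 2.1 gives the exact substitute for Bruck's lemma in finite codimension. Corollary 2.2 shows that the obstruction survives even if the second condition in (1.2) is dropped and the first is weakened to square summability. For $\alpha_n=O(1/n)$, the exponent $2$ is sharp.

(2) Lowering the dimension by generic linear combinations, as in Step 2, is a classical device for polynomial equations that goes back to Kronecker; see [9]. The additional dimension gained in Steps 3 and 4 comes from monotonicity. Divergent sums of squares govern proximal step sizes in [4], and conditions involving $\alpha_n/r_n^2$ are used for vanishing resolvent parameters $r_n$ in [13]. Here the resolvent parameters stay away from zero, and the squared quantity is the change in the averaging weights.

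(3) The equivalence in Theorem 2.2 is proved only for two mappings in finite dimensions. Our lower bounds concern averages of the mappings themselves. Bruck's lemma still applies to the nonexpansive resolvents $(2I-T_i)^{-1}$, but evaluating their average requires one implicit equation for each member of the family, whereas a step of (1.1) with $S_n=T_w$ involves a single implicit equation for the whole family.
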